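# Minimal Obstacles to Learning μ-Formulas from Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learnability from examples of read-once formulas over threshold gates is classified. Every class of such formulas that is closed under renaming and fixing of variables is shown either to be learnable by hypotheses from the class itself, or to contain one of twelve explicit families, in which case it is not learnable unless R = NP. None of the twelve can be dropped. The learnable classes are those whose members are decision lists except for a bounded number of variables. Four further families determine which classes can be represented, and hence learned, by polynomial threshold functions of bounded degree.

Categories and Subject Descriptors: F.1.3 **[Computation by Abstract Devices]**: Complexity Classes; I.2.6 **[Artificial Intelligence]**: Learning

General Terms: Algorithms, Theory

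Additional Key Words and Phrases: Decision lists, dichotomy, proper learning, read-once formulas

## 1. *Introduction*

Whether a concept can be learned feasibly depends on the form in which the learner must give its answer. Pitt and Valiant [22] showed that, unless R = NP, disjunctions of two monomials, Boolean threshold functions, and μ-formulas cannot be learned by hypotheses of their own form. The target concepts in all three proofs are read-once formulas over threshold gates. So are monomials and decision lists, which can be learned. We ask where the boundary between these examples lies. Which classes of such formulas are learnable, and what are *all* the ways in which a class can fail to be?

It is not evident that the second question has an answer, since a hard class can become easy when it is enlarged [22]. We show that among read-once classes closed under renaming and fixing of variables this never happens, and that there are exactly twelve minimal hard families, up to the signs of the variables.

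*Definition* 1.1. A class $F$ is *learnable by* a class $G$ if some randomized algorithm does the following for every $f\in F$ over $n$ features, all distributions $D^+,D^-$ on the positive and negative examples of $f$, and every $\epsilon>0$. Drawing from $D^+$ and $D^-$, and in time polynomial in $n$, the size of $f$, and $1/\epsilon$, it outputs $g\in G$ that with probability at least $1-\epsilon$ has error below $\epsilon$ under each distribution. $F$ is *learnable* if it is learnable by $F$. It is *predictable* if it is learnable by some class of polynomial-time programs.

A *sample* is a finite set of labeled examples. Two standard facts reduce our task to questions about samples.

(A) A class with $2^{\mathrm{poly}(n)}$ members on $n$ variables is learnable if a member consistent with a given sample can be found in polynomial time whenever one exists [6]. All our read-once classes have this size.

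(B) Suppose an NP-hard promise problem is mapped in polynomial time to samples, so that yes-instances give samples consistent with a member of $F$, and no-instances give samples consistent with no member of $G$. Then $F$ is not learnable by $G$ unless R = NP. One runs the learner on uniform distributions over the sample, with $\epsilon$ less than the reciprocal of its size, and checks the output [22].

As in [22], "not learnable" will mean "not learnable unless R = NP."

Section 2 reviews earlier work. Sections 3 and 4 prove the two halves of the classification. Section 5 treats richer hypotheses, and Section 6 lists open problems. We end this section by defining the classes and stating the result.

$\mathrm{Th}_k$ is true when at least $k$ of its arguments are, and Maj is $\mathrm{Th}_2$ of three arguments. A *threshold μ-formula* is a constant, or a tree whose leaves are literals of distinct variables and whose gates are $\mathrm{Th}_k$ of fan-in $d\ge2$, with $1\le k\le d$. A gate is an OR if $k=1$, an AND if $k=d$, and *mixed* otherwise. A *μ-formula* has no mixed gates. We keep formulas in *normal form*, in which no OR is a child of an OR and no AND is a child of an AND. Equivalent formulas are identified. $\mathcal T$ denotes the class of all threshold μ-formulas. The *dual* of $f$ is $\overline{f(\bar x_1,\dots,\bar x_n)}$.

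*Definition* 1.2. A nonempty class $F\subseteq\mathcal T$ is *hereditary* if it is closed under one-to-one renaming of variables and under *restriction*, that is, fixing variables to constants.

Let $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_m)$, and write $\Pi X$ and $\Sigma X$ for the conjunction and disjunction of $X$. The *twelve families*, each indexed by $m\geq1$, are the following seven and the duals of the first five.

1. $\Pi X+\Pi Y$
2. $\Pi X+v\,\Sigma Y$
3. $u\,\Sigma X+v\,\Sigma Y$
4. $x_1y_1+\dots+x_my_m$
5. $\mathrm{Th}_2(X)$
6. $\mathrm{Maj}(\Pi X,\Sigma Y,v)$
7. $\mathrm{Maj}(x_1,y_1,\mathrm{Maj}(x_2,y_2,\dots\mathrm{Maj}(x_m,y_m,v)\dots))$

The last two are their own duals up to renaming. We say that $F$ *contains* a family if for every $m$ it contains the $m$th member, possibly with some variables negated.

Any index $i$ can be deleted from a member by restriction. So, by the pigeonhole principle, a hereditary class that contains members of unbounded index contains the family. Moreover, it does so with one sign on all of $X$, one sign on all of $Y$, and all signs independent of $m$.

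THEOREM 1.3. *A hereditary class that contains none of the twelve families is learnable. A hereditary class that contains one of them is not learnable.*

Normal forms are unique [15], and listing the restrictions of any one family shows that they include no other family. Hence the list cannot be shortened.

## 2. *Previous Work*

Work following [22] has mostly strengthened its bounds for individual classes. Two-term DNF is not learnable by any constant number of terms [3], even weakly [19], nor by a constant number of halfspaces [14]. Functions of a constant number of terms are predictable [5]. The class of all μ-formulas is not predictable under cryptographic assumptions [17, 18], although $\mathcal T$ can be learned with membership and equivalence queries [7].

Rivest [23] learned decision lists by a greedy method, which we extend in Section 3. Decision lists with single-literal tests are studied as read-once functions in [12, 20], and [20] determines the minimal read-once functions that are not of this form. Minimal hereditary classes of cographs, the graphs corresponding to monotone μ-formulas, are studied in [2].

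Complete classifications of learnability are known for the formulas generated by a fixed set of connectives [8, 9]. Those classes are closed under substitution and are governed by Post's lattice. They do not include the classes of [22], which are defined by limiting the shape of a formula. We know of no earlier classification for hereditary read-once classes.

We borrow several techniques. Coloring variables by their position in the hypothesis comes from [22], and the use of approximate hypergraph coloring from [3]. The substitutions in Section 5 are those of [17]. Lemma 5.2 is a limiting form of the rational function method of [4].

## 3. *Classes That Omit the Twelve Families Are Learnable*

3.1 PRUNING. Every subformula can be restricted to either constant. Thus, by fixing some of its children, a gate of threshold $k$ and fan-in $d$ can be *pruned* to $\mathrm{Th}_{k'}$ of any $d'$ of its children, provided that
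$$1\le k'\le k\quad\text{and}\quad 0\le d'-k'\le d-k.$$
In particular:

- Any gate can be pruned to any one child, so every subformula of $f$ is a restriction of $f$.
- A non-OR gate can be pruned to the product of any two children, and a non-AND gate to their sum.
- A mixed gate can be pruned to the majority of any three children.

The *sides* of a path from the root are those children of its gates that are not on the path.

LEMMA 3.1. *Let $N=(2M)^{2M}$. Among any $N$ disjoint subformulas of $f$ there are $M$ whose product or sum is a restriction of $f$.*

PROOF. Mark the given subformulas and all their ancestors. If a gate has at least $2M$ marked children, then $k\ge M$ or $d-k\ge M$. Prune it to the product or sum of $M$ marked children, and prune each of these to a given subformula.

Otherwise some path from the root has $2M$ gates with a marked side. At least $M$ of these are non-OR, or at least $M$ are non-AND. In the first case prune each of $M$ such gates to the product of its child on the path and a given subformula in a side. Prune the other gates of the path to their child on the path, and set the end of the path to 1. The second case is dual. □

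3.2 CHAINS. A *link* is a threshold μ-formula containing a special variable $z$, unnegated, and at least one ordinary variable. Under an assignment to its ordinary variables, a link either reduces to $z$ or *stops* with output 0 or 1. A *chain* is a formula $\lambda_1(\lambda_2(\cdots\lambda_t(b)\cdots))$, where $b$ is a constant and the links have disjoint sets of ordinary variables.

The links $\ell+z$ and $\ell z$, with $\ell$ a literal, are *simple*. A chain of simple links is a decision list. The *excess* of $f$ is the least number of ordinary variables in the nonsimple links of a chain for $f$.

LEMMA 3.2. *If a hereditary class $F$ contains none of the twelve families, its members have bounded excess.*

PROOF. Choose $M\ge3$ so that $F$ has no $M$th member of any family, with any signs. Let $N$ be as in Lemma 3.1, and let $f\in F$ be nonconstant. Every mixed gate of $f$ has fan-in below $2M$. Otherwise it could be pruned to $\mathrm{Th}_2$ or $\mathrm{Th}_{M-1}$ of $M$ literals, giving family 5 or its dual.

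Call a subformula *large* if it has at least $2MN$ leaves. By Lemma 3.1 it restricts to a product or sum of $M$ literals. Suppose its root is not an OR. Then either some child has at least $N$ leaves, or the root has fan-in above $2M$ and is an AND. In both cases the subformula restricts to a product of $M$ literals, or to a literal times a sum of $M$ literals.

It follows that no gate has two large children. At an OR they would give family 1, 2, or 3, and at an AND one of the duals. At a mixed gate, two products give family 1, two sums give its dual, and one of each gives family 6.

Follow a path from the root to a leaf, always entering a child with the most leaves. No side is large. The path has fewer than $M$ mixed gates, or pruning would give family 7. Its OR gates have in total fewer than $M$ sides that are not literals, since each such side restricts to a product of two literals and we would obtain family 4. The same holds dually for its AND gates.

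Make one link of each mixed gate on the path, and one link of each side of an AND or OR on the path. Write the final leaf $\ell$ as $\ell z$ with $z=1$. The nonsimple links have at most $(2M^2+2M)\cdot2MN$ ordinary variables. □

3.3 THE ALGORITHM. It is not enough to find a consistent chain of bounded excess. The hypothesis must lie in $F$, which may constrain the order and number of links in any hereditary way.

THEOREM 3.3. *Every hereditary class $F$ of bounded excess is learnable.*

PROOF. Let $c\ge1$ bound the excess. Regard the links with at most $c$ ordinary variables, up to renaming, as the letters of a finite alphabet. For $b\in\{0,1\}$, let $L_b$ consist of the words with at most $c$ nonsimple letters whose chain, ended by $b$, lies in $F$. Every member of $F$ arises in this way.

A link can be restricted to $z$, so $L_b$ is closed under deleting letters. By a consequence of Higman's lemma [16] (see [1]), such a language is a finite union of *patterns* $E_1E_2\cdots E_t$, where each $E_j$ is a single letter or is $A^*$ for a set $A$ of letters. Since the number of nonsimple letters is bounded, each set $A$ consists of simple letters. These finitely many patterns are built into the algorithm.

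Given a sample, try each $b$, each pattern of $L_b$, and each choice of distinct *reserved* variables for the single letters of the pattern. There are polynomially many trials. A trial builds a chain from the outside in, with one stage for each $E_j$. An example is *live* if no link has yet stopped on it.

If $E_j$ is a single letter, append it with its reserved variables. If $E_j=A^*$, repeatedly apply the first applicable rule:

1. If all live examples have the same label $\beta$, and some letter of $A$ outputs $\beta$ when it stops, end the chain with $\beta$ and finish the trial.
2. If some letter of $A$, on an unused and unreserved variable, stops on at least one live example and is correct on all live examples on which it stops, append it.
3. End the stage.

After the last stage, end the chain with $b$. Output any resulting chain that is consistent with the sample.

Every trial gives a member of $F$. This is clear unless rule 1 is used. In that case extend the chain by the letter named in the rule and by the remaining single letters, on new variables. The extended word matches the pattern, and our output is a restriction of its chain.

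Suppose a member of $F$ is consistent with the sample. Write it as a *target* chain matching some pattern, and consider the trial with the same $b$, pattern, and reserved variables. We claim that after each completed stage all stopped examples are correctly classified, and every live example is also live in the target after that stage. A single letter preserves this property, since both chains then use the same link.

Suppose the property first fails when a starred stage ends. Take the first link of the target in this stage that stops on one of our live examples. All our live examples reach this link in the target, so it is correct on those on which it stops. Its variable is not reserved. Since rule 2 does not apply, we have already used that variable in a simple link, and all live examples therefore agree on it. Thus the link stops on all of them, and rule 1 applies. This is a contradiction.

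The trial therefore ends with a consistent chain, whether by rule 1 or after the last stage. Fact (A) completes the proof. □

## 4. *Classes That Contain One of the Families Are Not Learnable*

Learnability is unaffected by passing to dual classes or by negating all variables. When the hypothesis class is $\mathcal T$, we may also choose the sign of any variable whose role in the target is fixed in advance, by complementing that coordinate in every example.

We identify an example with the set of variables that are 1 in it. We use the NP-completeness of 3SAT, with three distinct variables per clause, and of the following two problems [13].

*Instance.* A finite set $E$ and a nonempty collection of constraints $c\subseteq E$.

*Question* (Set Splitting). Is there a partition $E=S\cup T$ such that every constraint meets both parts?

*Question* (One-in-Three, for constraints of size three). Is there a subset of $E$ meeting every constraint exactly once?

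4.1 TWO TOOLS. A formula is *monotone* if it has no negated literals.

LEMMA 4.1. *Suppose the negative examples of a sample are closed under subsets. Then every consistent $g\in\mathcal T$ has a consistent monotone restriction.*

PROOF. Set to 0 the set $Q$ of variables that occur negated. The new value at $p$ is $g(p\setminus Q)$. This is at least $g(p)$, and it is 0 when $p$ is a negative example. □

The *summands* of a formula are the children of its root if the root is an OR, and otherwise the formula itself. A summand that is not a literal has threshold at least 2 at its root. We shall often use the following observation.

(∗) If a monotone formula with root threshold at least 2 accepts a two-element set, then that threshold is 2, and the two elements individually make two different children true.

For the second tool, distinguish a variable $v$. An assignment $p$ to the other variables is *open*, *high*, or *low* for $g$ if it reduces $g$ to $v$, 1, or 0, respectively. To *declare* one of these is to put the corresponding two examples into the sample.

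If some assignment is open, $v$ occurs unnegated in $g$. Consider the path from the root to $v$. An assignment is open exactly when, at every gate of the path, the number of true sides is one less than the threshold. Otherwise the highest gate at which this fails decides: the assignment is high if that gate has more true sides, and low if it has fewer.

LEMMA 4.2. *Let $\Gamma$ be a nonempty set of open assignments for $g\in\mathcal T$, connected under changes of one coordinate. The variables can be colored red and blue so that every high assignment differs from every member of $\Gamma$ in a red variable, and every low assignment differs from every member of $\Gamma$ in a blue variable.*

PROOF. Changing one coordinate changes the value of at most one side, and such a change would destroy openness. So each side is constant on $\Gamma$. Color red the variables in sides that are false on $\Gamma$, and color the rest blue. A high assignment makes one of these false sides true. A low assignment makes one of the true sides false. □

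4.2 TWO LARGE SUBFORMULAS. Here the difficulty is to decide which variables belong to $X$ and which to $Y$. By restriction, $X$ and $Y$ may have different sizes.

LEMMA 4.3. *If a hereditary class $F$ contains family 1, 2, 3, or 6 with opposite signs on $X$ and $Y$, then $F$ is not learnable by $\mathcal T$.*

PROOF. We reduce from Set Splitting. Given a splitting, the target has $X=S\cup\{s\}$ and $Y=T\cup\{t\}$, with $s,t$ new. The table gives two settings of the literals of the auxiliary variables. The first reduces the target to the product or sum of its literals on $S$, and the second does the same for $T$.

| Family | Setting for $S$ | Setting for $T$ |
|---|---|---|
| 1 | $s=1,\ t=0$ | $s=0,\ t=1$ |
| 2 | $s=1,\ t=v=0$ | $s=t=0,\ v=1$ |
| 3 | $u=1,\ s=t=v=0$ | $v=1,\ s=t=u=0$ |
| 6 | $s=t=1,\ v=0$ | $s=t=0,\ v=1$ |

Under the first setting, consider the literals on $E$ that have the sign of $X$. If $X$ enters as a product, make them all true and label this point 1. If it enters as a sum, make them all false and label it 0. For each constraint $c$, flip the coordinates in $c$ and give the resulting point the opposite label. Do the same for $Y$ under the second setting.

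A splitting gives a consistent target. Conversely, in any consistent $g$, each constraint has a variable occurring with the sign of $X$ and a variable occurring with the sign of $Y$. No variable occurs twice, so the signs give a splitting. □

LEMMA 4.4. *If a hereditary class $F$ contains family 2, 3, or 6 with equal signs on $X$ and $Y$, then $F$ is not learnable by $\mathcal T$.*

PROOF. We may take all literals unnegated. We again reduce from Set Splitting.

*Case* 1. Family 2 or 6.

Enlarge $E$ by four elements, forming two new disjoint constraints $c_0,c_1$ of size two. For each old constraint $c$, put into $\Gamma$ two walks that change one element at a time. The first goes up from $c_0$ to $c_0\cup c$ and down to $c$. The second goes up from $c_0$ to $E\setminus c$. Declare $\Gamma$ open, $E$ high, and $\emptyset$ low.

Every member of $\Gamma$ contains one constraint and is disjoint from another. Given a splitting, $\Pi S=0$ and $\Sigma T=1$ on $\Gamma$. Hence both $\Pi S+v\Sigma T$ and $\mathrm{Maj}(\Pi S,\Sigma T,v)$ are consistent.

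Conversely, apply Lemma 4.2 to a consistent $g$. Comparing $E$ with $E\setminus c$ shows that $c$ has a red element. Comparing $\emptyset$ with $c$ shows that it has a blue one.

*Case* 2. Family 3.

Add variables $u,v,t$. Let $\Gamma$ consist of $\{t,u\}$ and, for each constraint $c$, a walk up from $\{t\}$ to $\{t\}\cup c$, followed by $c$. Declare $\Gamma$ open, every $\{t,u\}\cup c$ high, and $\emptyset$ low.

Given a splitting, $u\Sigma S+v(t+\Sigma T)$ is consistent. Conversely, apply Lemma 4.2. Comparing $\{t,u\}\cup c$ with $\{t,u\}$, and $\emptyset$ with $c$, shows that $c$ has both colors. □

4.3 SUMS OF PAIRS.

LEMMA 4.5. *If a hereditary class $F$ contains family 4, then $F$ is not learnable by $\mathcal T$.*

PROOF. Given a 3SAT instance, take a separate cycle of six features for each of its variables. Associate the two perfect matchings of the cycle with the two literals of the variable. The resulting graph is bipartite, so the roles $X$ and $Y$ are fixed in advance and we may take all features unnegated. Let $\partial z$ denote the set of two neighbors of $z$.

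The negative examples are the independent sets of size at most four. The positive examples are the sets $\{z\}\cup\partial z$ and, for each clause, every union of three edges, one from the matching of each of its literals. A satisfying assignment selects a perfect matching of the graph, and the sum of $xy$ over its edges is consistent.

Conversely, let $g$ be consistent. By Lemma 4.1 we may take it to be monotone. None of its summands is a variable. Since $\{z\}\cup\partial z$ is accepted and $\partial z$ is not, each $z$ lies in a summand that accepts $\{z\}\cup\partial z$.

CLAIM. *Each summand lies within one cycle.*

Suppose a summand $h$ of root threshold $k\ge2$ contains $z$ and $w$ from different cycles. At most one child of $h$ contains $z$, so $\partial z$ makes at least $k-1$ children true. Let $B$ be one of them. It contains some $z'\in\partial z$, and by the same reasoning $\partial z'$ makes true at least $k-1$ children other than $B$. Thus there are $k$ children, each made true by $\partial z$ or by $\partial z'$.

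Now choose $k-1$ children made true by $\partial w$. One of the former $k$ is not among them. Hence $h$ accepts $\partial w\cup\partial z$ or $\partial w\cup\partial z'$. Both are negative examples, which proves the claim.

Next, $g$ cannot accept all six edges of a cycle. If it did, the six vertices would lie in one summand. By (∗), two of them would be accepted together exactly when they lay in different children of that summand. Nonadjacency would then be an equivalence relation, which in a six-cycle it is not.

Call a literal *good* if $g$ accepts all three edges of its matching. We have shown that complementary literals are not both good. If a clause had no good literal, we could choose a rejected edge for each of its literals. By the claim their union would be rejected, although it is a positive example. So making the good literals true satisfies the instance. □

4.4 CHAINS OF MAJORITIES.

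LEMMA 4.6. *If a hereditary class $F$ contains family 7, then $F$ is not learnable by $\mathcal T$.*

PROOF. Roles will again be fixed in advance. We take $X$ and $v$ unnegated and $Y$ negated. A member of the family then outputs $x_i$ for the first $i$ with $x_i\ne y_i$, and outputs $v$ if there is no such $i$.

For the $i$th variable of a 3SAT instance, introduce $x_i,x_i'$ in $X$ and $y_i^0,y_i^1$ in $Y$. Make the following declarations.

- The sets $\emptyset$ and $\{x_i,x_i',y_i^0,y_i^1\}$ are open.
- Singletons from $X$ are high, and singletons from $Y$ are low.
- The set $\{x_i,y_j^b\}$ is high whenever $i<j$.
- If a clause is falsified by giving variables $i,j,l$ the values $b_i,b_j,b_l$, then $\{x_i,y_i^{b_i},x_j,y_j^{b_j},x_l,y_l^{b_l}\}$ is high.

Given a satisfying assignment $a$, use the pairs $(x_i,y_i^{a_i})$ and $(x_i',y_i^{1-a_i})$, in this order, for $i=1,2,\dots$. This target is consistent. In particular, on the set for a clause, the first unequal pair is $(x_i,y_i^{a_i})$ for the first variable of the clause with $a_i\ne b_i$.

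Conversely, let $g$ be consistent, and consider the sides of the path to $v$. Each variable of $X$ lies in a side that is false at $\emptyset$ and is made true by that variable alone. Each variable of $Y$ lies in a side that is true at $\emptyset$ and is made false by that variable alone. So every side is a sum of variables of $X$ or a product of negated variables of $Y$. A set is therefore open exactly when, at each gate of the path, it meets equally many sides of the two kinds.

Since $\{x_i,x_i',y_i^0,y_i^1\}$ is open, there is a value $a_i$ such that $x_i$ and $y_i^{a_i}$ lie in sides of the same gate $G_i$. For $i<j$ the set $\{x_i,y_j^{a_j}\}$ is not open, so $G_i\ne G_j$. If $a$ falsified a clause, the set for that clause would be open, contrary to its declaration. Hence $a$ satisfies the instance. □

4.5 THRESHOLD TWO. A hypothesis might imitate $\mathrm{Th}_2$ on a sample with the help of additional gates. To prevent this, we put into the target as many additional gates as $F$ permits, so that the hypothesis has none to spare.

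LEMMA 4.7. *If a hereditary class $F$ contains family 5, then $F$ is not learnable.*

PROOF. We may take the family unnegated. By Lemma 4.5 we may assume that $F$ does not contain family 4. A *frame* is a monotone read-once formula
$$Q_0+\mathrm{Th}_2(Q_1,\dots,Q_b,z_1,\dots,z_K),\qquad b\ge0,\ K\ge2,$$
in which each $Q_j$ is a sum of products of two variables and only $Q_0$ may be empty. Its *order* is the number of these products, and its *width* is $K$.

Setting $z_1=1$ and the other $z_i=0$ leaves the sum of all the products. So the frames in $F$ have bounded order. Let $r\ge0$ be the largest order for which $F$ has frames of unbounded width. Each order has finitely many shapes, and the width can be lowered by restriction. Hence we can fix $Q_0,\dots,Q_b$ of order $r$ that give a frame in $F$ at every width. Call their $r$ pairs of variables *planted*. We can also fix $K\ge2$ such that $F$ has no frame of order $r+1$ and width $K$.

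Take an instance of One-in-Three. The features are the planted variables, $K+r+1$ *anchors*, the elements $e\in E$, and a partner $e'$ for each $e$. A *unit* is a single anchor, a set $\{e,e'\}$, or a constraint. The sample is as follows.

- The negative examples are all subsets of $U\cup W$, where $U$ is a unit and $W$ has one variable from each planted pair.
- The positive examples are the unions of two disjoint units, and the unions of a unit and a planted pair.

Given a solution, take as the variables $z_i$ the anchors, the elements of the solution, and the partners of the other elements. Each unit has exactly one of these, so the frame is consistent.

Conversely, let $g\in F$ be consistent. By Lemma 4.1 and heredity we may take it to be monotone. Every pair of anchors is accepted, and no singleton is. By (∗), the anchors lie in one summand $G$ of root threshold 2, and individually make distinct children of $G$ true.

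Call a variable *loose* if it is a summand of a child of $G$. The anchors are loose. The *outer blocks* are the summands of $g$ other than $G$. The *inner blocks* are the summands of children of $G$ that are not variables. Every block has root threshold at least 2. A set is accepted exactly when it makes true an outer block or two children of $G$.

*Step* 1. *There are at most $r$ blocks.* Otherwise prune each of $r+1$ blocks to a product of two variables. These lie in at most $r+1$ children of $G$, so at least $K$ other children contain anchors. Prune $K$ of those children to their anchors, and set the remaining blocks and loose variables to 0. The result is a frame in $F$ of order $r+1$ and width $K$, which is impossible.

*Step* 2. *Every block accepts a planted pair.* No planted variable is loose, or it would be accepted together with an anchor in another child. A planted pair $P$ is accepted together with an anchor, so $P$ makes some block $B_P$ true.

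Suppose $B_P=B_{P'}$ for distinct pairs. By (∗), one variable of $P$ and one of $P'$ make this block true. Add an anchor, chosen outside the child of $G$ containing the block if the block is inner. The result is an accepted negative example. So the $r$ blocks $B_P$ are distinct, and by Step 1 there are no others.

*Step* 3. *No unit makes a child of a block true.* Suppose a unit $U$ does so for $B_P$. By (∗), for some $p\in P$ the set $U\cup\{p\}$ makes $B_P$ true. This set is rejected. Hence $B_P$ lies in a child $C$ of $G$, and the set makes no other child of $G$, and no outer block, true. The other variable of $P$ also lies in $C$. So the positive example $U\cup P$ is rejected, a contradiction.

*Step* 4. *Every constraint has exactly one loose element.* A constraint together with an anchor is accepted, and by Step 3 it makes no block true. So the constraint has a loose element.

Since units are rejected, the loose variables of any unit lie in a single child of $G$. If a constraint had two loose elements $e_1,e_2$, then all loose variables of the positive example $\{e_1,e_1',e_2,e_2'\}$ would lie in one child. Thus $\{e_1',e_2'\}$ would have to make a block true. By (∗), $e_1'$ alone would make a child of that block true, contrary to Step 3.

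The loose elements of $E$ therefore solve the instance. □

4.6 TWO TERMS. The remaining family is the one treated in [22], but that reduction can be defeated by a single large threshold gate. Lemma 4.7 lets us exclude such gates. We work with the dual family.

LEMMA 4.8. *Let $F$ and $G$ be hereditary. Suppose $F$ contains all monotone formulas $\Sigma X\cdot\Sigma Y$, and $G$ omits $\mathrm{Th}_2(x_1,\dots,x_m)$ for some $m\ge3$. Then $F$ is not learnable by $G$.*

PROOF. For each fixed $m$ it is NP-hard to distinguish 3-uniform hypergraphs that are 2-colorable from those that are not $m$-colorable [11]. Let the edges be the positive examples, and let $\emptyset$ and the singletons be the negative examples. A 2-coloring $(S,T)$ gives the consistent formula $\Sigma S\cdot\Sigma T$.

Conversely, take a consistent monotone $g\in G$. Each edge makes true a summand of root threshold $k\in\{2,3\}$, and so meets two of its children. The fan-in $d$ of such a summand satisfies $d-k<m-2$, or pruning would give the omitted formula. Thus $d\le m$. Color each variable of such a summand by the index of the child containing it, and color the other variables arbitrarily. No edge is monochromatic. □

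PROOF OF THEOREM 1.3. The first assertion follows from Lemma 3.2 and Theorem 3.3. For the second, duality and Lemmas 4.3–4.7 cover every case except family 1 and its dual with equal signs. There we may assume that $F$ contains all monotone formulas $\Sigma X\cdot\Sigma Y$. If $F$ contains family 5, apply Lemma 4.7. Otherwise apply Lemma 4.8 with $G=F$. □

The majority of three literals is not a μ-formula. So only families 1–4 and their duals can occur in a class of μ-formulas, and Lemma 4.8 applies with $G$ the class of all μ-formulas. This gives a stronger conclusion for such classes.

COROLLARY 4.9. *A hereditary class of μ-formulas that contains none of these eight families is learnable. One that contains any of them is not learnable even by arbitrary μ-formulas.*

## 5. *Learning by a Richer Representation*

Two-term DNF is predictable although it is not learnable [22]. We now determine how far this phenomenon extends. Consider the families
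$$\sum_{i=1}^m\prod_{j=1}^m x_{ij}\qquad\text{and}\qquad \mathrm{Th}_m(x_1,\dots,x_{2m-1})\cdot\mathrm{Th}_m(y_1,\dots,y_{2m-1}),$$
and their duals. The *threshold degree* of $f$ is the least degree of a real polynomial that is positive where $f=1$ and negative where $f=0$.

THEOREM 5.1. *A hereditary class $F$ has bounded threshold degree if and only if it contains none of these four families. In that case it is predictable. If $F$ contains the first family or its dual, its predictability implies that of DNF formulas. If it contains the second or its dual, its predictability implies that of intersections of two Boolean threshold functions.*

A *list* for $f$ is a finite sequence of polynomials such that at each point of the cube some member is nonzero, and the first nonzero member is positive exactly when $f=1$. It is *definite* if no member takes both signs on the cube.

Summing a list with rapidly decreasing positive weights bounds the threshold degree by the degree of the list. A DNF formula with terms of at most $w$ literals has a definite list of degree $w$: the arithmetic sum of its terms, followed by $-1$. The same holds dually for CNF formulas.

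LEMMA 5.2. *Let $h_1,\dots,h_e$ have definite lists of degree at most $D$. Suppose that for each $\sigma\in\{0,1\}^e$, $f$ agrees on the set where $(h_1,\dots,h_e)=\sigma$ with a function $f_\sigma$ having a list of degree at most $D'$. Then $f$ has a list of degree at most $eD+D'$, which is definite if the lists for the $f_\sigma$ are.*

PROOF. Discard polynomials that vanish on the whole cube. Run lexicographically through the tuples $(q_1,\dots,q_e)$, with $q_j$ taken from the list for $h_j$. The signs of a tuple determine a vector $\sigma$. Write down the list for $f_\sigma$ multiplied by $|q_1\cdots q_e|$, which on the cube is a polynomial. At any point, the first tuple with nonzero product consists of the first nonzero members of the $e$ lists, so its $\sigma$ is the correct one. □

PROOF OF THEOREM 5.1. All four families have unbounded threshold degree [21]. If $F$ contains one, pruning and the pigeonhole principle let us fix its signs in advance. Give each term of a DNF formula, or each of two threshold functions, its own copy of every literal. The function then becomes a restriction of a member of the first or second family, respectively. This substitution [17], with duality, proves the last two assertions.

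Now suppose $F$ has no $M$th member of any of the four families, where $M\ge2$. Let $N$ be as in Lemma 3.1. Call a formula *tall* if it restricts to a product of $M$ literals, *broad* if it restricts to a sum of $M$ literals, and *heavy* if it does both.

A formula that is not tall is a DNF with terms of fewer than $M$ literals, since each minimal true set of its literals gives a product as a restriction. Dually, one that is not broad is such a CNF. One that is neither has fewer than $N$ variables.

For $f\in F$, let $\rho(f)$ be the greatest number of disjoint heavy subformulas. Lemma 3.1 gives $\rho(f)<N$. Call a gate *central* if $k\ge M$ and $d-k\ge M-1$. The subformula at a central gate is heavy. Two central gates in disjoint subformulas would give the second family or its dual, so all central gates lie on one path from the root.

We prove by induction on $\rho(f)$ that $f$ has a list of degree bounded in terms of $M$ and $\rho(f)$, and that the list is definite if $f$ has no central gate. If $\rho(f)=0$, use the DNF or CNF. Otherwise choose a path from the root to a leaf through all central gates and through a minimal heavy subformula. Each side has smaller $\rho$ and no central gate, so it has a definite list of bounded degree.

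A gate of the path forces its output to 1 if at least $k$ sides are true, and to 0 if at most $k-2$ are. Call these conditions its *tests*. Call the gate *exceptional* if it is a non-AND with a tall side or a non-OR with a broad side. There are fewer than $2M$ exceptional gates, or pruning would give the first family or its dual.

At each exceptional gate, designate as *special*

- the tall sides, if $d-k\ge M-1$;
- the broad sides, if $k\ge M$;
- all sides, if neither inequality holds.

Each such gate has fewer than $2M$ special sides, by pruning in the first two cases and because $d<2M$ in the third. By Lemma 5.2 we may treat the special sides as constants.

Consider an exceptional gate that is not central and still has unfixed sides. Either $k<M$ and none of these sides is tall, or $d-k<M-1$ and none is broad. Its tests are therefore DNF or CNF formulas of width at most $M^2$. By Lemma 5.2 we may also treat the tests of all exceptional noncentral gates as constants.

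Now descend the path and write down polynomials for each gate as follows. Here $S$ denotes its number of true sides.

- At an exceptional noncentral gate, write $1$, $-1$, or nothing, as its tests dictate.
- At a central gate, write $S-k+1$.
- At any other OR, no side is tall. Write the arithmetic sum of all terms of its sides. Treat any other AND dually.
- At any other mixed gate, write $\binom Sk$ and then $-(S-k+1)^2$ if $k<M$. Otherwise write $-\binom{d-1-S}{d-k+1}$ and then $(S-k+1)^2$.

End with the literal at the leaf, followed by $-1$.

In the second and fourth cases the unfixed sides are neither tall nor broad, so $S$ is a polynomial of degree below $N$. All these polynomials thus have degree at most $MN$. Those of a gate all vanish exactly when neither test holds, and otherwise the first nonzero one has the sign of the forced output. Only the polynomials of central gates can take both signs. This completes the induction.

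Finally, a class of bounded threshold degree is predictable by linear programming over the monomials of that degree [6]. □

DNF formulas are not predictable under a hardness assumption on random $k$-SAT [10], or under subexponential hardness of learning with errors [24]. For μ-formulas the classification is then complete.

COROLLARY 5.3. *Assume that R ≠ NP and that DNF formulas are not predictable. A hereditary class of μ-formulas is predictable but not learnable exactly when it contains one of families 1–4 or their duals, and contains neither $\sum_i\prod_j x_{ij}$ nor its dual.*

## 6. *Conclusion*

Among hereditary classes of read-once threshold formulas, learning within the class is possible only a bounded distance from decision lists, and every failure can be traced to one of twelve families. A change of representation overcomes all twelve, since each has bounded threshold degree.

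Several questions remain. Our reductions use an inverse-polynomial error parameter. Do they hold for a fixed $\epsilon$, and which hereditary classes admit heuristics in the sense of [22]? For family 5, and for family 1 with equal signs, we have not excluded learning by arbitrary threshold μ-formulas. Can this be done? Finally, is there still a finite list of obstacles when parity gates, or the gates of an arbitrary finite basis, are allowed?
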